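# The Cost of Reflection: Tight Bounds for Termination Analysis by Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu and Kincaid analyze a loop by computing its best linear model and finding the states from which the model's guard is eventually invariant. This paper determines what that precision costs.

First, we fix an integer affine map $f$ with integer eigenvalues and classify the termination problem for loops with update $f$, where the input is a guard in existential linear integer arithmetic. The problem is $\mathsf{coNP}$-complete if $f$ has finitely many iterates, and $\mathsf{NEXP}$-complete if $f$ is a single counter up to a nilpotent part. It is $\mathsf{coNEXP}^{\mathsf{NP}}$-complete in every other case, including $x\mapsto 2x$. The lower bounds hold for arbitrary eigenvalues.

Second, for quantifier-free transition formulas, membership in the mortal precondition of Zhu and Kincaid is $\mathsf{NEXP}$-complete, and its validity is $\mathsf{coNEXP}^{\mathsf{NP}}$-complete. Every sound analysis that is at least as precise is at least as hard.

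## 1 Introduction

A linear loop is a program over integer variables of the form

$$\textbf{while } G(\mathbf x) \textbf{ do } \mathbf x := A\mathbf x+\mathbf b. \tag{$\dagger$}$$

Zhu and Kincaid [23] use such loops as models of general ones. They show that every transition formula in linear integer arithmetic (LIA) has a best deterministic affine model. They also show that, for integer eigenvalues, the states from which $G$ is eventually invariant are LIA-definable. The guard of the model is a projection of the transition formula, so it is existential even when that formula is quantifier-free.

They give no complexity bound for the resulting analysis. For rational eigenvalues and guards that are Boolean combinations of inequalities, termination of $(\dagger)$ is in $\mathsf{coNP}$ [9]. One might hope to keep this bound for existential guards, if necessary by admitting fewer updates as models. We show that one infinite orbit is enough to rule this out, because every such orbit can serve as a memory of exponential size.

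*Example 1.* Run the following loop from $x=1$:

$$\textbf{while } \neg\big((7\mid x-2)\wedge(31\mid x-4)\wedge(23\mid x-8)\big) \textbf{ do } x:=2x .$$

The orders of $2$ modulo $7$, $31$ and $23$ are $3$, $5$ and $11$. On iteration $k$, the guard can therefore read $k \bmod 3$, $k\bmod 5$ and $k \bmod 11$. These act as three independent registers, which run through all $165$ possible contents. The loop stops when they hold $(1,2,3)$, which first happens at $k=157$.

Not every new modulus adds a register. The order of $2$ modulo $89$ is again $11$, so the residue modulo $89$ tells the guard nothing new. ∎

To scale this example up, we need exponentially many independent registers with short moduli, and a short formula must be able to find the $i$th one. Multiplicative orders are irregular, and we know no efficient rule that names suitable moduli. Instead we prove that many of them lie in *some* short interval, and we let the iteration number store pointers to them. The registers form a binary tree in which each node holds the addresses of its children.

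Section 3 builds this memory for an arbitrary infinite orbit. Section 4 uses it to obtain the following classification. The update is fixed, and the guard is an existential formula given as input. Each entry is a completeness result for integer eigenvalues and a hardness result for arbitrary eigenvalues.

| Update (Section 2.1) | Guard fails infinitely often from a given state | Loop terminates from all states |
|---|---|---|
| finite, e.g. $x:=-x$ | $\mathsf{coNP}$ | $\mathsf{coNP}$ |
| counter, e.g. $x:=x+1$ | $\mathsf{NEXP}$ | $\mathsf{NEXP}$ |
| any other, e.g. $x:=2x$ | $\mathsf{NEXP}$ | $\mathsf{coNEXP}^{\mathsf{NP}}$ |

Section 5 derives the exact complexity of the analysis of [23] on quantifier-free transition formulas. It also shows that, under the exponential time hypothesis, computing its result in quantifier-free form takes doubly exponential time. Four supporting lemmas are proved in the appendix.

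## 2 Preliminaries

The atoms of LIA are linear inequalities and divisibility constraints with constant moduli. Constants are written in binary, and $|G|$ is the length of $G$. A formula is **existential** if it has the form $\exists \mathbf y.\,\varphi$ with $\varphi$ quantifier-free. *Exponential* means $2^{n^{O(1)}}$ for inputs of length $n$. We use two known facts.

- **(F1)** The integer solutions of a system of linear equations and inequalities form a finite union of sets $\mathbf u+\mathbb N\mathbf p_1+\dots+\mathbb N\mathbf p_j$, in which each vector has bit length polynomial in the size of the system [10]. In particular, existential LIA is in $\mathsf{NP}$.
- **(F2)** An existential formula can be converted to an equivalent quantifier-free formula in exponential time [14, 6].

The class $\mathsf{coNEXP}^{\mathsf{NP}}$ is the second universal level of the weak exponential hierarchy (see [13]). It consists of the languages

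$$K=\{\sigma : (\sigma,a)\in L \text{ for all } a\in\{0,1\}^{2^{s}}\}, \tag{1}$$

where $L\in\mathsf{NP}$ and $s$ is a polynomial in $|\sigma|$. The class $\mathsf{NEXP}$ is the special case in which membership of $(\sigma,a)$ in $L$ depends only on $\sigma$ and $|a|$.

### 2.1 Linear loops

An **update** is a map $f(\mathbf x)=A\mathbf x+\mathbf b$ with $A\in\mathbb Z^{d\times d}$ and $\mathbf b\in\mathbb Z^d$. It is **nonsingular** if $\det A\neq0$, and it has **integer spectrum** if all eigenvalues of $A$ are integers. Define

$$\mathrm{Ev}(G,f)=\{\mathbf w\in\mathbb Z^d : G(f^k(\mathbf w)) \text{ holds for all but finitely many } k\}.$$

For fixed $f$ we study two problems, in both of which $G$ is existential.

- $\mathrm{Escape}(f)$: given $G$ and $\mathbf w$, is $\mathbf w\notin \mathrm{Ev}(G,f)$?
- $\mathrm{Term}(f)$: given $G$, is $\mathrm{Ev}(G,f)$ empty?

A state is in $\mathrm{Ev}(G,f)$ exactly when some tail of its orbit is an infinite run of $(\dagger)$. So $\mathrm{Term}(f)$ asks whether the loop terminates from every integer state.

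Let $\rho:\mathbb Z^d\to\mathbb Z^e$ be the quotient by $\mathbb Z^d\cap\ker A^d$. The **core** of $f$ is the nonsingular update $\bar f$ on $\mathbb Z^e$ with $\rho\circ f=\bar f\circ\rho$. Note that $f^d(\mathbf x)$ depends only on $\rho(\mathbf x)$. We call $f$

- **finite** if $\bar f$ has finite order, or equivalently if $f$ has finitely many distinct iterates;
- a **counter** if $e=1$ and $\bar f$ is a nonzero translation;
- **rich** otherwise.

If $f$ is not finite, then $\mathbf 0$ or one of the unit vectors has an infinite orbit.

### 2.2 Mortal preconditions

A **transition formula** $F(\mathbf x,\mathbf x')$ is an LIA formula relating a state to its successors. Its domain $\mathrm{dom}(F)$ is the set of states that have a successor.

Zhu and Kincaid construct the **reflection** of $F$. This is a linear simulation from $F$ to a deterministic affine transition system with rational spectrum, through which every other such simulation factors. Homogenizing it gives a partial linear map $T$ and an affine simulation $t$ from $F$ to $T$. Within the subspace on which $T$ can be iterated forever, let $Z$ be the span of the generalized eigenvectors for integer eigenvalues.

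The **mortal precondition** $\mathit{mp}(F)$ computed by [23, Algorithm 2] is characterized as follows (see the appendix of [23]):

$$\mathbf v\notin \mathit{mp}(F)\iff t(\mathbf v)\in Z \text{ and } T^k(t(\mathbf v))\in t(\mathrm{dom}(F)) \text{ for all large } k. \tag{2}$$

The operator is **sound**, meaning that no state in $\mathit{mp}(F)$ starts an infinite run of $F$ [23, Section 5]. A precondition is **valid** if it contains every integer state.

## 3 Orbits as memory

In this section $f$ is a nonsingular update with arbitrary eigenvalues, and $\mathbf v$ is a state with an infinite orbit. All constants may depend on $f$ and $\mathbf v$. We write

$$\hat A=\begin{bmatrix}A&\mathbf b\\0&1\end{bmatrix},\qquad \hat{\mathbf v}=\begin{bmatrix}\mathbf v\\1\end{bmatrix}.$$

### 3.1 Registers

If $m$ is coprime to $\det A$, then $f$ permutes $(\mathbb Z/m)^d$. Let $\pi(m)\le m^d$ be the length of the cycle through $\mathbf v$.

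A **register** is a pair $R=(m,q)$ with $m$ coprime to $\det A$ and $q\mid\pi(m)$. We call $m$ its **modulus** and $q$ its **capacity**. If $\mathbf x\equiv f^j(\mathbf v)\pmod m$ for some $j$, we set $R(\mathbf x)=j \bmod q$. Otherwise $R(\mathbf x)$ is undefined.

Since $f$ is a permutation modulo $m$, a register is defined either everywhere or nowhere along an orbit. In the first case,

$$R(f^k(\mathbf x))=(R(\mathbf x)+k)\bmod q. \tag{3}$$

One large register can be written down explicitly. Fix an odd prime $\ell\nmid\det A$.

**Lemma 1.** *There is a constant $c$ such that $(\ell^{c+j},\ell^j)$ is a register for every $j\ge1$.*

*Proof.* Choose a positive power $C$ of $\hat A$ with $C\equiv I \pmod \ell$. The vector $(C-I)\hat{\mathbf v}$ is nonzero because the orbit is infinite. Let $\ell^c$ be the largest power of $\ell$ that divides it.

If $D=I+\ell E$ for an integer matrix $E$, then $D^i\equiv I+i\ell E\pmod{\ell^2}$. As $\ell$ is odd,

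$$I+D+\dots+D^{\ell-1}\equiv \ell I\pmod{\ell^2}.$$

Apply this to $D=C,C^{\ell},C^{\ell^2},\dots$. By induction, the largest power of $\ell$ dividing $(C^{\ell^j}-I)\hat{\mathbf v}$ is $\ell^{c+j}$. So the period of $\hat{\mathbf v}$ under $C$ modulo $\ell^{c+j}$ is exactly $\ell^j$. This period divides the period under $\hat A$. ∎

### 3.2 Many independent registers

For a parameter $n$, set

$$B=4^n,\qquad Q=B^2,\qquad X=2^{n^2}.$$

We assume that $n$ is sufficiently large. In particular, $Q$ exceeds $\ell$ and $|\det A|$.

Call a prime $p$ with $Q<p<X$ **good** if $\gcd(\pi(p),\,p(p-1))$ has a prime factor greater than $Q$. Let $q(p)$ be the largest such factor, and let $R_p$ be the register $(p,q(p))$.

**Lemma 2.** *There are $\Omega(X/n^2)$ good primes.*

*Proof.* Let $\mu\in\mathbb Q[z]$ be the monic polynomial of least degree with $\mu(\hat A)\hat{\mathbf v}=0$. It divides the characteristic polynomial of $\hat A$, so it has integer coefficients and $\mu(0)\ne0$.

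The vectors $\hat A^i\hat{\mathbf v}$ with $i<\deg\mu$ are linearly independent, and they remain so modulo every large prime $p$. For such $p$, division with remainder shows that

$$\mu \text{ divides } z^{\pi(p)}-1 \text{ in } \mathbb F_p[z]. \tag{4}$$

Over $\mathbb Q$, the polynomial $\mu$ divides no $z^j-1$ with $j\geq 1$, since the orbit is infinite. So $\mu$ has a repeated factor, or it has a root that is not a root of unity.

Suppose first that $\mu$ has a repeated factor. By (4), $z^{\pi(p)}-1$ has one modulo $p$, which forces $p\mid\pi(p)$. Then every prime between $Q$ and $X$ is good, and Chebyshev's bound gives the claim.

Otherwise, let $\eta$ be a monic irreducible factor of $\mu$ whose roots are not roots of unity. By the prime ideal theorem [19], the field $\mathbb Q[z]/(\eta)$ has $(1+o(1))X/\ln X$ prime ideals of norm below $X$. All but $O(\sqrt X)$ of them have prime norm, and at most $\deg\eta$ share a norm. Hence $\eta$ has a root modulo $\Omega(X/n^2)$ primes $p$ with $Q<p<X$.

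For each such $p$, choose a root and let $o_p$ be its multiplicative order, which exists and divides $\pi(p)$ by (4). It also divides $p-1$. So $p$ is good unless $o_p$ is *smooth*, meaning that it has no prime factor above $Q$. We bound the number of exceptions in two ranges.

*Small orders.* If $o_p=j$, then $p$ divides the resultant of $\eta$ and $z^j-1$. This is a nonzero integer of absolute value at most $2^{O(j)}$, so it has $O(j)$ prime factors. Thus $O(X^{2/3})$ primes have $o_p<X^{1/3}$.

*Large smooth orders.* At most $X/j$ primes $p<X$ satisfy $j\mid p-1$. Put $\delta=1/\ln Q$. The number of primes whose order $o_p$ is smooth and at least $X^{1/3}$ is at most

$$\sum_{\substack{j\ge X^{1/3}\\ j\text{ smooth}}}\frac Xj\ \le\ X^{1-\delta/3}\sum_{j\text{ smooth}}j^{\delta-1}\ =\ X e^{-n/12}\prod_{\substack{q\le Q\\ q\text{ prime}}}\big(1-q^{\delta-1}\big)^{-1}.$$

For these $q$ we have $q^{\delta-1}\le\min(e/q,\,2^{-1/2})$, so each factor is $\exp(O(1/q))$. By Mertens' estimate $\sum_{q\le Q}1/q=\ln\ln Q+O(1)$ [19], the product is $n^{O(1)}$.

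Both ranges therefore contain $o(X/n^2)$ primes. ∎

A **block** is a set $\{iB,\dots,iB+B-1\}$ with $i\in\mathbb N$.

**Lemma 3.** *Some block contains $2^{n+1}$ good primes whose capacities $q(p)$ are pairwise distinct.*

*Proof.* There are $X/B$ blocks below $X$. By Lemma 2, one of them contains $\Omega(4^n/n^2)$ good primes, which is at least $2^{n+2}$ for large $n$.

A good prime of capacity $q$ is congruent to $0$ or $1$ modulo $q$. Since $q>B$, at most two good primes in a block have the same capacity. ∎

### 3.3 Addressing

Lemma 3 does not say where the primes are. Once the block is known, however, each of them is named by an offset below $B$, and each register $R_p$ can hold two offsets. The block is located by the register

$$R_0=(\ell^{c+n^2},\ell^{n^2}),$$

whose capacity exceeds $X$.

> **Algorithm 1.** $\mathrm{Read}(\mathbf x,u)$, for a state $\mathbf x$ and an address $u=u_1\cdots u_n\in\{0,1\}^n$.
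>
> 1. Set $p\gets R_0(\mathbf x)$.
> 2. For $i=1,\dots,n$:
>    - if $p$ is not a good prime, return *fault*;
>    - set $p\gets B\lfloor p/B\rfloor+\big(\lfloor R_p(\mathbf x)/B^{u_i}\rfloor \bmod B\big)$.
> 3. If $p$ is not a good prime, return *fault*. Otherwise return $R_p(\mathbf x)\bmod 2$.
>
> The result is undefined if the algorithm consults a register that is undefined at $\mathbf x$.

Let $\Pi$ be the product of $\ell^{c+n^2}$ and all good primes.

**Lemma 4 (Memory).** *Let $\mathbf w\in\mathbb Z^d$.*

1. *If $\mathbf w\equiv\mathbf v\pmod\Pi$, then $\mathrm{Read}(f^k(\mathbf w),u)$ is defined for all $k$ and $u$.*
2. *For every family of bits $(y_u)_{u\in\{0,1\}^n}$ there are infinitely many $k$ such that, for all $u$, $\mathrm{Read}(f^k(\mathbf w),u)$ is either $y_u$ or undefined.*

*Proof.* Under the hypothesis of part 1, all the registers $R_0$ and $R_p$ are defined at $\mathbf w$, and hence along its orbit.

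For part 2, use Lemma 3 to assign a good prime $p_u$ to each binary word $u$ of length at most $n$, so that the primes lie in one block and have distinct capacities. Give the registers these targets:

- $p_\varepsilon$ for $R_0$, where $\varepsilon$ is the empty word;
- $(p_{u0}\bmod B)+B\,(p_{u1}\bmod B)$ for $R_{p_u}$, when $|u|<n$;
- $y_u$ for $R_{p_u}$, when $|u|=n$.

Each target is smaller than the capacity of its register, and the capacities are pairwise coprime. By (3) and the Chinese remainder theorem, there are infinitely many $k$ such that each of these registers that is defined at $\mathbf w$ holds its target at $f^k(\mathbf w)$.

For such $k$, Algorithm 1 visits $p_\varepsilon,p_{u_1},p_{u_1u_2},\dots$ until it meets an undefined register or returns $y_u$. ∎

Part 2 assumes nothing about $\mathbf w$. This will let us prove termination from *all* initial states.

## 4 The complexity of eventual invariance

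### 4.1 Guards that check a computation

We keep the assumptions of Section 3. A **residue machine** is a nondeterministic polynomial-time Turing machine with access to a state $\mathbf x\in\mathbb Z^d$. It may write any $m\ge1$ in binary and receive $\mathbf x\bmod m$. Its time bound depends only on its ordinary input.

**Lemma 5.** *Fix a residue machine. From an input string one can compute, in polynomial time, an existential formula $G(\mathbf x)$ that holds exactly when the machine accepts that string with access to $\mathbf x$.*

A residue machine can evaluate $\mathrm{Read}$ in time polynomial in $n$:

- Primality is decidable in polynomial time [1].
- To find $\pi(p)$, the machine guesses a positive integer $j\le p^d$ and its prime factorization. By repeated squaring modulo $p$, it checks that $f^j(\mathbf v)\equiv\mathbf v$, and that $f^{j/q}(\mathbf v)\not\equiv\mathbf v$ for each prime $q\mid j$. This decides whether $p$ is good and yields $q(p)$.
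- To evaluate a register $(m,q)$, it guesses $j<m^d$ and checks that $f^j(\mathbf v)\equiv\mathbf x\pmod m$.

A branch rejects when a check fails. Every surviving branch has the correct result, and one exists exactly when the result is defined.

*Example 2.* Let $G(\mathbf x)$ say that $R_p(\mathbf x)=0$ for some good prime $p$. By Lemma 5, $G$ can be chosen of size polynomial in $n$. It holds at $f^k(\mathbf v)$ exactly when some capacity $q(p)$ divides $k$.

The least eventual period of this truth sequence is the product of the distinct capacities, which exceeds $2^{2^n}$ by Lemma 3. So any periodic sequence of formulas that describes $G$ in the sense of [23, Theorem 2] has a period that large. ∎

The memory changes as the loop runs. For the second level of the hierarchy we also need information that the initial state fixes permanently.

**Lemma 6.** *If $f$ is nonsingular and rich, there is a tuple $h$ of integer polynomials with the following properties.*

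1. *For every $r$ coprime to $\det A$, we have $h(f(\mathbf x))\equiv0\pmod r$ if and only if $h(\mathbf x)\equiv0\pmod r$.*
2. *For every large prime $r$, the congruence $h(\mathbf x)\equiv 0\pmod r$ holds for some integer states and fails for others.*

If $f$ is a counter, take $h=0$, which has property 1. Let $r_1<r_2<\cdots$ list the primes above a fixed threshold. We take the threshold larger than $\ell$ and $|\det A|$, and for rich $f$ large enough for property 2.

The **signature** $\mathrm{sig}_s(\mathbf x)\in\{0,1\}^{2^s}$ has $i$th bit $1$ exactly when $h(\mathbf x)\equiv0\pmod{r_i}$.

**Lemma 7 (Encoding).** *Fix $L\in\mathsf{NP}$. From $\sigma$ and $s$ one can compute, in time polynomial in $|\sigma|+s$, a parameter $n$ and an existential formula $G$ with the following properties. Here $\Pi$ is the modulus associated with $n$.*

1. *If $(\sigma,\mathrm{sig}_s(\mathbf w))\in L$, then $\mathbf w\notin\mathrm{Ev}(G,f)$.*
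2. *If $(\sigma,\mathrm{sig}_s(\mathbf w))\notin L$ and $\mathbf w\equiv\mathbf v\pmod\Pi$, then $G(f^k(\mathbf w))$ holds for all $k$.*
3. *If $f$ is rich, every $a\in\{0,1\}^{2^s}$ is the signature of a state $\mathbf w_a\equiv\mathbf v\pmod\Pi$ that is computable in time exponential in $|\sigma|+s$.*

*Proof.* By Chebyshev's bound, $r_{2^s}\le2^{s'}$ for some $s'=O(s+1)$. Let $\theta(\mathbf x)\in\{0,1\}^{2^{s'}}$ have $r$th bit $1$ exactly when $r$ is coprime to $\det A$ and $h(\mathbf x)\equiv0\pmod r$. This string is constant along orbits, and a residue machine can compute any one of its bits.

Given a string $\theta$, a nondeterministic machine can extract the subsequence $a$ at positions $r_1,\dots,r_{2^s}$ and verify that $(\sigma,a)\in L$. This takes time polynomial in $|\sigma|+2^{s'}$. Apply the Cook–Levin construction to that machine, in its succinct form [20]. For a suitable $n\ge s'$, polynomial in $|\sigma|+s$ and large enough for Section 3, it gives a 3-CNF formula $\Phi$ such that:

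- the variables and the clauses of $\Phi$ are indexed by $\{0,1\}^n$;
- a clause can be computed from its index in polynomial time;
- an assignment $\theta$ to the first $2^{s'}$ variables extends to a satisfying assignment exactly when $(\sigma,a)\in L$.

We regard $\mathrm{Read}(\mathbf x,u)$ as the value of variable $u$. Let $G$ be the formula that Lemma 5 gives for a residue machine that guesses and verifies one of three errors:

- an address at which $\mathrm{Read}$ returns *fault*;
- one of the first $2^{s'}$ variables whose value differs from the corresponding bit of $\theta(\mathbf x)$;
- a clause that is falsified by the values of its variables.

For part 1, let $y$ be a satisfying assignment that extends $\theta(\mathbf w)$. By Lemma 4(2), there are infinitely many $k$ such that every defined read at $f^k(\mathbf w)$ agrees with $y$. No error can be verified at these states, so $G$ fails there.

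For part 2, all reads at $f^k(\mathbf w)$ are defined, by Lemma 4(1). If none returns *fault*, they form an assignment. That assignment cannot both extend $\theta(\mathbf w)$ and satisfy $\Phi$. So there is always an error to verify.

For part 3, we have $\ell<r_i\le2^n<Q$ for $i\le 2^s$, so these primes do not divide $\Pi$. Choose a residue modulo each $r_i$ by Lemma 6(2), and apply the Chinese remainder theorem. The residues and $\Pi$ can be found by exhaustive search in exponential time. ∎

### 4.2 The classification

From now on, $f$ may be singular.

**Theorem 1 (Lower bounds).** *Let $f$ be an update with arbitrary eigenvalues.*

1. *Let $\mathbf v$ have an infinite orbit, and let $K\in\mathsf{NEXP}$. There is a polynomial-time map from strings $\sigma$ to existential guards $G$ such that the loop terminates from every state if $\sigma\in K$, and runs forever from $\mathbf v$ if $\sigma\notin K$.*
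2. *If $f$ is rich, then $\mathrm{Term}(f)$ is $\mathsf{coNEXP}^{\mathsf{NP}}$-hard.*

*Proof.* A guard $G$ for the core gives the guard $G(\rho(\mathbf x))$ for $f$. The map $\rho$ is surjective, commutes with the updates, and sends infinite orbits to infinite orbits. So we may assume that $f$ is nonsingular.

Write the language $K$ to be reduced in the form (1), and take $G$ from Lemma 7. If $\sigma\in K$, then $\mathrm{Ev}(G,f)$ is empty by Lemma 7(1).

Suppose $\sigma\notin K$. In part 1, we have $(\sigma,a)\notin L$ for every $a$ of length $2^s$, so the loop runs forever from $\mathbf v$ by Lemma 7(2). In part 2, we have $(\sigma,a)\notin L$ for some such $a$, so the loop runs forever from $\mathbf w_a$. ∎

The matching upper bounds combine (F2) with the dominant-term argument of [22, 23]. Given a modulus $N$ and a list of affine forms, the **type** of a state $\mathbf w$ consists of $\mathbf w\bmod N$ and the signs of the forms at $\mathbf w$.

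**Lemma 8.** *Given an existential formula $G$ and an update $f$ with integer spectrum, one can compute in exponential time a modulus and a list of affine forms such that:*

1. *membership in $\mathrm{Ev}(G,f)$ depends only on the type, and non-membership can be verified from the type in nondeterministic exponential time;*
2. *every type that occurs is the type of a state of exponential bit length.*

*Hence non-membership in $\mathrm{Ev}(G,f)$ is in $\mathsf{NEXP}$ and emptiness is in $\mathsf{coNEXP}^{\mathsf{NP}}$, even when $f$ is part of the input.*

**Theorem 2 (Trichotomy).** *Let $f$ be an update with integer spectrum. Under polynomial-time many-one reductions:*

1. *If $f$ is finite, then $\mathrm{Escape}(f)$ and $\mathrm{Term}(f)$ are $\mathsf{coNP}$-complete.*
2. *If $f$ is a counter, then both are $\mathsf{NEXP}$-complete.*
3. *If $f$ is rich, then $\mathrm{Escape}(f)$ is $\mathsf{NEXP}$-complete and $\mathrm{Term}(f)$ is $\mathsf{coNEXP}^{\mathsf{NP}}$-complete.*

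*The hardness claims hold without the assumption on the spectrum.*

*Proof.* If $\bar f^P$ is the identity for some $P\geq1$, then $f^{d+P}=f^d$. So $\mathrm{Ev}(G,f)$ is defined by $\bigwedge_{k=d}^{d+P-1}G(f^k(\mathbf x))$, and both problems are in $\mathsf{coNP}$ by (F1). They are hard already for guards without free variables.

The remaining lower bounds follow from Theorem 1. The remaining upper bounds follow from Lemma 8, except for $\mathrm{Term}(f)$ when $f$ is a counter.

In that case, let $\bar f(y)=y+\beta$, and choose states $\mathbf w_i$ with $\rho(\mathbf w_i)=i$ for $0\le i<|\beta|$. Since $f^d$ factors through $\rho$, every orbit shares a tail with the orbit of some $\mathbf w_i$. So $\mathrm{Term}(f)$ is a conjunction of $|\beta|$ instances of $\mathrm{Escape}(f)$, and lies in $\mathsf{NEXP}$. ∎

For instance, it is $\mathsf{coNEXP}$-complete to decide whether an existential formula holds for all large powers of two. By the nondeterministic time hierarchy theorem, the problems in cases 2 and 3 lie in neither $\mathsf{NP}$ nor $\mathsf{coNP}$.

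## 5 The complexity of mortal preconditions

We now transfer these bounds to transition formulas. The reflection itself is small, as the next lemma shows.

**Lemma 9.** *Given a quantifier-free transition formula $F$, one can compute in exponential time an integer matrix $J$ with integer spectrum, an integer affine map $g$, a system $E$ of linear equations, and an existential formula $G$. All have size polynomial in $|F|$, and:*

1. *$\mathbf v\notin\mathit{mp}(F)$ if and only if $E(\mathbf v)$ holds and $g(\mathbf v)\in\mathrm{Ev}(G,J)$;*
2. *$\mathit{mp}(F)$ is valid if and only if $\mathrm{Ev}(G,J)$ is empty.*

**Theorem 3.** *For quantifier-free transition formulas $F$, deciding $\mathbf v\in\mathit{mp}(F)$ is $\mathsf{NEXP}$-complete, and deciding validity of $\mathit{mp}(F)$ is $\mathsf{coNEXP}^{\mathsf{NP}}$-complete.*

*Both lower bounds hold for every sound operator $\mathit{op}$ with $\mathit{mp}(F)\subseteq\mathit{op}(F)$ for all $F$. They hold already for formulas of the form $\varphi(x,\mathbf y')\wedge x'=2x$.*

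*Proof.* The upper bounds follow from Lemmas 8 and 9.

For the lower bounds, let $f(x)=2x$, which is rich. Given $G(x)=\exists\mathbf y.\,\varphi(x,\mathbf y)$, put

$$F_G=\varphi(x,\mathbf y')\wedge x'=2x.$$

The domain of $F_G$ is $\{(x,\mathbf y):G(x)\}$. We make two observations.

(a) If $G(2^kw)$ holds for all $k$, then $F_G$ has an infinite run from $(w,\mathbf 0)$. By soundness, $(w,\mathbf 0)\notin\mathit{op}(F_G)$.

(b) If $w\notin\mathrm{Ev}(G,f)$, then $(w,\mathbf y)\in\mathit{op}(F_G)$ for all $\mathbf y$. To see this, note that the projection onto $x$ is a linear simulation from $F_G$ to $f$, so it factors through the reflection. Hence $T^k(t(w,\mathbf y))\in t(\mathrm{dom}(F_G))$ implies $G(2^kw)$. Since $G(2^kw)$ fails infinitely often, (2) gives $(w,\mathbf y)\in\mathit{mp}(F_G)$.

Now apply (a) and (b) to the guards of Theorem 1. ∎

### The size of the precondition

By (F2), projecting the guard costs one exponential. Under standard hypotheses, eventual invariance costs more. Recall that the exponential time hypothesis (ETH) says that 3-SAT has no algorithm that is subexponential in the number of variables [17].

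**Theorem 4.** *Let $f$ be rich with integer spectrum, and let $G$ range over existential formulas.*

1. *The sets $\mathrm{Ev}(G,f)$ have existential definitions of size $2^{|G|^{O(1)}}$ if and only if propositional unsatisfiability has nondeterministic circuits of size $2^{(\log M)^{O(1)}}$ on inputs of length $M$.*
2. *A quantifier-free definition of $\mathrm{Ev}(G,f)$ can be computed in time $2^{2^{|G|^{O(1)}}}$. Under ETH, there is an $\epsilon>0$ such that no algorithm computes one in time $O\big(2^{2^{|G|^{\epsilon}}}\big)$.*

*The "only if" direction of part 1 and the lower bound of part 2 also hold for the complement of $\mathit{mp}(F)$, with quantifier-free $F$ in place of $G$.*

*Proof.* For the lower bounds we may again pass to the core. Apply Lemma 7 with $\sigma$ empty, and with $L$ saying that $a$ encodes a satisfiable propositional formula, padded to length $M=2^s$. Then $|G|\le s^{\gamma}$ for a constant $\gamma$ and all large $s$. The state $\mathbf w_a$ is computable in time $2^{s^{O(1)}}$, and

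$$\mathbf w_a\in\mathrm{Ev}(G,f)\iff a \text{ is unsatisfiable}.$$

By (F1), an existential definition of size $2^{s^{O(1)}}$ can be evaluated at $\mathbf w_a$ in nondeterministic time $2^{s^{O(1)}}$. The definition depends only on $s$, so this yields the circuits of part 1.

An algorithm as in part 2 with $\epsilon=1/(2\gamma)$ would produce a quantifier-free definition in time $O\big(2^{2^{\sqrt s}}\big)$. Evaluating it at $\mathbf w_a$ would decide satisfiability in time $2^{M^{o(1)}}$, contrary to ETH.

Observations (a) and (b) transfer both arguments to $\mathit{mp}(F_G)$.

For the "if" direction of part 1, Lemma 8 makes membership in $\mathrm{Ev}(G,f)$ a $\mathsf{coNP}$ property of an exponentially long string, namely $G$ and the type, with padding. By hypothesis this property has nondeterministic circuits of exponential size. Both such a circuit and the bits of the type of $\mathbf x$ can be described by an existential formula of exponential size.

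For the upper bound in part 2, enumerate the doubly exponentially many types, and output the disjunction of those for which the verification in Lemma 8(1) fails. ∎

## 6 Related work

*Termination of linear loops.* For conjunctive guards, decidability is due to Tiwari over the reals [22], Braverman over the rationals [5], and Hosseini, Ouaknine and Worrell over the integers [16]; see the survey [2]. The closest complexity result is that of Frohn, Hark and Giesl [9], which gives $\mathsf{coNP}$-completeness for rational spectra and Boolean combinations of inequalities. Theorem 2 identifies the integer updates for which a $\mathsf{coNP}$ bound survives projection of the guard: exactly the finite ones. Bozga, Iosif and Konečný compute termination preconditions for updates whose matrices have finitely many powers [4].

Recent preprints show that termination of nondeterministic linear-constraint loops over the integers is undecidable [24, 25]. That statement concerns a different class, and does not bound the cost of the decidable problems studied here.

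*Best linear models.* The operator $\mathit{mp}$ and the definability of eventual invariance come from [23]. The approach has since been extended to polynomial models [7] and given a general categorical treatment [18]. We know of no earlier complexity classification for $\mathit{mp}$. Our bounds are worst-case, and are consistent with the good running times reported in [23]. The reductions use disjunction, and we make no claim about purely conjunctive transition formulas.

*Lower bounds for linear arithmetic.* Grädel proved $\mathsf{NEXP}$-hardness for LIA with one quantifier alternation [12]. Haase matched the alternation hierarchy of LIA to the weak exponential hierarchy [13]. We borrow from this work the ideas of storing an exponentially long computation in residues and of computing a residue modulo a short variable (Lemma 5).

For translations, the lower bounds are close to what those encodings already give, since the orbit of $x\mapsto x+1$ meets every combination of residues. The orbit of $x\mapsto 2x$ does not. The new ingredient is the self-addressing memory of Section 3, which works on every infinite orbit. Reading polynomially many bits from a time index goes back to Stockmeyer and Meyer [21]. Blondel and Portier applied it to linear recurrences that are part of the input [3], whereas our update is fixed.

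*Multiplicative orders.* The estimates in Lemma 2 are classical. The count of small orders is the argument used by Hooley [15] and by Erdős and Murty [8], and the bound on smooth numbers is Rankin's method [19]. The related question of large prime factors of $p-1$ was studied by Goldfeld [11]. Because the memory stores its own addresses, a density estimate is enough, and no unproved hypothesis about the location of the primes is needed.

## A Proofs

**Proof of Lemma 5.** Let $\tau$ bound the running time. Modify the machine so that it takes as extra input a list of $\tau$ pairs $(m,\mathbf r)$ with $1\le m<2^\tau$ and $\mathbf r\in\{0,\dots,m-1\}^d$. It answers queries from this list, and rejects if a modulus is missing.

The original machine accepts with access to $\mathbf x$ exactly when the modified machine accepts some list whose pairs all satisfy $\mathbf x\equiv\mathbf r\pmod m$. By the Cook–Levin theorem, acceptance of a list is expressed by an existential formula of polynomial size over variables restricted to $\{0,1\}$. These variables include the bits of the list.

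If $m$ has bits $\beta_0,\dots,\beta_{\tau-1}$, then $x\equiv r\pmod m$ is expressed by

$$\exists z,z_0,\dots,z_{\tau-1}.\ \ x=r+\sum_i2^iz_i\ \wedge\ \bigwedge_i\big((\beta_i=0\wedge z_i=0)\vee(\beta_i=1\wedge z_i=z)\big).$$

Conjoin one such formula for each pair and each coordinate, and quantify the bits existentially. ∎

**Proof of Lemma 6.** Suppose first that $A-I$ is not nilpotent. Put

$$h(\mathbf x)=(A-I)^d(f(\mathbf x)-\mathbf x)=(A-I)^{d+1}\mathbf x+(A-I)^d\mathbf b.$$

Since $f(f(\mathbf x))-f(\mathbf x)=A(f(\mathbf x)-\mathbf x)$, we have $h\circ f=Ah$. This gives property 1.

The matrices $(A-I)^{d+1}$ and $(A-I)^d$ have the same column space. So $h$ has a rational zero, which reduces to a zero modulo every large prime. Also $h$ is not constant, so it takes a nonzero value at some integer state. That value remains nonzero modulo every large prime.

Now suppose that $A-I$ is nilpotent. Since $f$ is rich, $d\ge2$. The operator $\Delta y=y\circ f-y$ is nilpotent on the $(d+1)$-dimensional space of rational affine forms. We find a nonconstant polynomial $g$ with $g\circ f=g$.

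If $\ker\Delta$ contains a nonconstant form, let $g$ be that form. Otherwise $\Delta$ has a single Jordan block, of size at least $3$. Then there are forms with $\Delta y_1=1$ and $\Delta y_2=y_1$, and we take the quadratic polynomial

$$g=2y_2-y_1(y_1-1).$$

In either case, let $h$ be a nonzero multiple of $g-g(\mathbf 0)$ with integer coefficients. It is invariant under $f$, vanishes at $\mathbf 0$, and is nonzero at some integer state. Both properties follow. ∎

**Proof of Lemma 8.** By (F2), compute a quantifier-free formula $G'$ equivalent to $G$. Let $N$ be the product of its moduli.

Consider an atom $y(\mathbf x)\ge0$ of $G'$ and a parity $\epsilon\in\{0,1\}$. For $j>d$ we have a closed form

$$y(f^{2j+\epsilon}(\mathbf w))=\sum_{\lambda}\sum_{i\le d}\lambda^j j^i\,y_{\lambda,i}(\mathbf w).$$

Here $\lambda$ ranges over $1$ and the squares of the nonzero eigenvalues of $A$, and the $y_{\lambda,i}$ are rational affine forms. They can be computed by linear algebra in time polynomial in the sizes of $y$ and $f$. Put all of them on the list.

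For large $j$, the sum has the sign of its fastest-growing nonzero term, or is zero if there is no such term. So the type of $\mathbf w$ and the parity of $k$ determine the truth value of every inequality at $f^k(\mathbf w)$, for all large $k$.

The pairs $(f^k(\mathbf w)\bmod N,\ k\bmod2)$ form an orbit of a function on a set of size $S=2N^d$. Those that occur infinitely often are exactly those with $S\le k<2S$. Therefore $\mathbf w\notin\mathrm{Ev}(G,f)$ if and only if some $k$ in this range makes $G'$ false when

- the divisibility atoms are evaluated at $f^k(\mathbf w)\bmod N$, and
- the inequalities take their eventual values for the parity of $k$.

Such a $k$ has exponential bit length. It can be checked from the type in exponential time by repeated squaring. This proves part 1.

The states of a given type are described by a system of linear equations and inequalities of exponential size, with auxiliary variables for the congruences. So part 2 follows from (F1).

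Finally, $\mathrm{Ev}(G,f)$ is empty exactly when every state of exponential bit length lies outside it. This is a condition of the form (1). ∎

**Proof of Lemma 9.** If $F$ is unsatisfiable, take $G$ to be false. Otherwise, apply (F1) to each disjunct of the disjunctive normal form of $F$, with auxiliary variables for divisibility literals. It follows that the affine hull of $F$ is spanned by models of polynomial bit length. Enumerating them gives an affine basis of polynomial size in exponential time.

The remaining steps of the construction in [23] take polynomial time. For determinization this is shown in [23, Section 3.3]. Let $U$ be the homogenization of the resulting system, and let $e$ be its dimension. The subspace on which $U$ can be iterated forever is $D=\mathrm{dom}(U^e)$.

Let $W\subseteq D$ be the sum of the primary components of $U|_D$ for eigenvalues outside $\mathbb Q$. If $W\neq 0$, the first round of [23, Algorithm 1] takes the quotient of $U$ by $W$. Since $W$ is invariant and lies in $\mathrm{dom}(U)$, this quotient is deterministic, and it can be iterated forever exactly on $D/W$. It therefore has rational spectrum, and no second round occurs. Thus $T$, $t$ and $Z$ have polynomial size.

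The characteristic polynomial of $T|_Z$ has integer coefficients. By the Cayley–Hamilton theorem, the images of a basis of $Z$ under $T^i$, for $0\le i<\dim Z$, generate a $T$-invariant lattice. A basis of this lattice can be computed in polynomial time, and in that basis $T|_Z$ is an integer matrix $J$.

Fix a linear projection onto $Z$. Let $g(\mathbf x)$ be the coordinate vector of the projection of $t(\mathbf x)$, scaled by a common denominator so that $g$ has integer coefficients. The scaling commutes with $J$. Let $E(\mathbf x)$ express $t(\mathbf x)\in Z$, and put

$$G(\mathbf w)=\exists\mathbf x,\mathbf x'.\ F(\mathbf x,\mathbf x')\wedge E(\mathbf x)\wedge\mathbf w=g(\mathbf x).$$

Part 1 now restates (2). It also shows that $\mathit{mp}(F)$ is valid when $\mathrm{Ev}(G,J)$ is empty.

Conversely, let $\mathbf w\in\mathrm{Ev}(G,J)$. For large $k$, the state $J^k\mathbf w$ lies in $\mathrm{Ev}(G,J)$ and satisfies $G$. So it equals $g(\mathbf v)$ for some integer state $\mathbf v$ satisfying $E$. By part 1, $\mathbf v\notin\mathit{mp}(F)$. ∎
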